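\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\nn}{\mathfrak n}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stable recovery of curves and surfaces from zero crossings:\\ the spectrum of the feature map in the plane and in every fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

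{\bf Abstract.} A band-limited function of two or more variables is typically determined, up to scale, by its zero set. This has been known since the 1980s, but the reconstruction is regarded as extremely sensitive to errors, and the algebraic proofs of uniqueness do not quantify this sensitivity. We determine it for any bounded, slightly oversampled image perturbed by Gaussian pixel noise of a fixed level. Let the dimension $n\ge2$ be fixed, let $K$ be the cutoff frequency, and let $D=(2K+1)^n$. We prove that the $j$-th smallest nonzero eigenvalue of the Gram matrix of the exponential features on the zero set is $(j/D)^{1/n}K^{o(1)}$, simultaneously for all $j$. In particular, the condition number of reconstruction from zero crossings is $K^{1/2+o(1)}$, already in the plane. It follows that one singular value decomposition recovers the function from $D^{1+\varepsilon}$ random crossings, each known to within $K^{-1/2-\varepsilon}$ pixels. Independent location errors are amplified, to first order, by only $K^{o(1)}$. The signs of the function on a polynomially fine grid also determine it stably. The main step is a Poincar\'e inequality on the complex zero set, which carries smallness from the real zeros to the complex ones.

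\section{Introduction}

Whether an image can be recovered from its zero crossings is a classical question in signal processing and vision. Curtis, Oppenheim and Lim \cite{COL,CO} showed that a band-limited image with an irreducible polynomial is determined by its crossings. Zakhor and Oppenheim \cite{ZO} observed that such reconstructions call for extreme accuracy in the crossing positions, and turned to crossings of several levels. Instability is also a central theme of Hummel and Moniot's study of zero crossings in scale space \cite{HM}.

The same problem appears in the learning of surfaces from point clouds. Zou and Jacob \cite{ZJ}, extending \cite{ZPJ}, model a surface as the zero set of a trigonometric polynomial $\psi$ with $D$ coefficients. They lift each sample to its vector of exponential features and find $\psi$ in the null space of the feature matrix. They show that $D-1$ exact random samples of an irreducible surface suffice, and they use the same features to represent functions on the surface. These are statements about rank. Their use with inexact data depends on the nonzero singular values, and the authors point out that the conditioning may be poor.

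We therefore ask \textbf{(a)} how large the nonzero singular values are, \textbf{(b)} how accurately the samples must be located, and \textbf{(c)} whether functions on the surface can be learned stably. We answer these questions for randomly perturbed images in every fixed dimension $n\ge2$. The results go beyond \cite{CO,ZJ} in three ways. \textbf{(i)} The whole spectrum is determined, from above and below, up to subpolynomial factors. \textbf{(ii)} Exact samples are replaced by samples with $O(\log K)$ bits, where $K$ is the cutoff frequency. \textbf{(iii)} The crossings may be replaced by one-bit data on a fixed grid.

To our knowledge, no polynomial bound on the condition number was known in the plane, or in any other fixed dimension. Guarantees for the related problem of recovering piecewise constant images are expressed through an incoherence parameter of the curve \cite{OBJ}. Statistical rates for noisy algebraic sets \cite{GMSS} keep the degree fixed. The usual density conditions for stable sampling cannot hold, because the sampling set is the zero set of a function in the band.

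Our proof passes through the complex zeros of $\psi$. The closest geometric result that we know is that of Ancona and Gayet \cite{AG}, who bound the Cheeger constant of a random complex projective curve below by an inverse power of its degree. In our problem the Poincar\'e constant is exponentiated, so we need it to be $o(\log K)$. We obtain this from a quantitative form of the classical argument that a smooth plane curve is connected because two components would have to meet. We also borrow the level-set iteration of De Giorgi and Stampacchia \cite{St}, the passage from axis-parallel lines to several variables used in low-degree testing \cite{PS}, and the analysis of random least squares in \cite{CDL}.

\subsection{Terminology and notation}

We fix $n\ge2$ and $B\ge2$, let $K\to\infty$, and put
\[ d=2K+1,\qquad D=d^n,\qquad L=\log K. \]
Lengths are measured in pixels, so the domain is $\mathbb T^n=(\mathbb R/d\ZZ)^n$. The space $\cP_r$ is spanned by $e^{2\pi\ii k\cdot x/d}$ with $k\in\ZZ^n$, $|k|_\infty\le r$. The norm $\|f\|$ is the root mean square of $f$ on $\mathbb T^n$, which is the Euclidean norm of its coefficients $\hat f_k$. The norm $\|f\|_\infty$ is taken over real points. The letter $Q$ ranges over the $D$ closed unit lattice cubes.

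Constants $c,C>0$ depend only on $n$ and $B$. We write $a\lessapprox b$ for $a\le K^{o(1)}b$, with a deterministic $o(1)$ depending only on $K,n,B$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, it fails with probability at most $K^{-A}$ for large $K$. Such bounds will be uniform, so we may intersect polynomially many of these events.

For $p\in\CC^n$ let $V(p)=\pi\sum_i|\im p_i|$. We use the standard inequalities of Bernstein and Plancherel--P\'olya:
\begin{align}
|\partial^\alpha f(p)|&\le\pi^{|\alpha|}\|f\|_\infty e^{V(p)}, && f\in\cP_K, \label{bern}\\
\sum_Q\sup_Q\big(|f|^2+|\nabla f|^2\big)&\le CD\|f\|^2, && f\in\cP_{2K}. \label{pp}
\end{align}

\section{Band-limited surface model}

Some hypothesis on the surface is necessary. Suppose that it misses a ball of radius $cd$. The functions $\prod_i\cos^{2K}(\pi(x_i-a_i)/d)$, with $a$ well inside the ball, are then exponentially small on the surface, and recovery of the coefficients is exponentially ill conditioned. We consider instead the level set function
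\begin{equation}\label{model}
\psi=\psi_0+\xi .
\end{equation}
Here $\psi_0\in\cP_{(1-1/B)K}$ is an arbitrary real function with $\|\psi_0\|_\infty\le B$. The function $\xi\in\cP_K$ takes independent $N(0,1)$ values at the integer points. Neither term is known to the algorithm, and the goal is to recover $\psi$. The case $\psi_0=0$ gives Gaussian random coefficients. A constant $\psi_0$ gives the crossings of any fixed level. After scaling, \eqref{model} covers any bounded image that is slightly oversampled, with noise of an arbitrarily small fixed level. All estimates are uniform in $\psi_0$.

The field $\xi$ is stationary. Its restriction to an axis-parallel line or plane is a field of the same kind, and restrictions to distinct integer translates of the line or plane are independent. Gaussian tail bounds and \eqref{bern} show that w.o.p.
\begin{equation}\label{sup}
\|\psi\|_\infty\le L,\qquad \|\psi\|\ge\tfrac12 .
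\end{equation}
By Bertini's theorem, the polynomial associated with $\psi$ is almost surely irreducible, with a smooth complex zero set.

We write $\cS=\{x\in\mathbb T^n:\psi(x)=0\}$, and $\|f\|_\cS$ for the root mean square of $f$ with respect to surface measure. We also use the transversal part $\cS^*=\{x\in\cS:|\nabla\psi(x)|\ge1\}$ and the seminorm
\[ \|f\|_*^2=\frac1D\sum_Q\ \sup_{Q\cap\cS^*}|f|^2\qquad(\sup\emptyset=0). \]

\section{Lifting mapping and the spectrum of the features}

Let $\Phi(x)=(e^{2\pi\ii k\cdot x/d})_{|k|_\infty\le K}$ be the feature map. Denote the eigenvalues of the mean of $\Phi(x)\Phi(x)^*$ over $\cS$ by
\[ 0=\lambda_0\le\lambda_1\le\dots\le\lambda_{D-1}. \]
They are the eigenvalues of the form $\|\eta\|_\cS^2$ on $\cP_K$. We determine them in three steps, all proved in the Appendix.

\subsection{From real zeros to complex zeros}

Uniqueness proofs use the fact that a polynomial vanishing on the real zeros of $\psi$ also vanishes on the complex ones. The first step is a stable form of this fact. Put $M=L^{15}$, $M_1=L^{12}$ and $W=\{(z,w)\in\CC^2:|z|,|w|<M\}$.

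\begin{prop}\label{cont}
Let $n=2$. W.o.p., for every $f\in\cP_K$ and every complex zero $p=(z,w)$ of $\psi$ with $|z|,|w|\le M_1$,
\[ |f(p)|\lessapprox e^{V(p)}\Big(\sup_{\cS^*\cap W}|f|+e^{-L^2}\|f\|_\infty\Big). \]
\end{prop}

\subsection{Approximate division}

The second step shows that a function which is small on $\cS$ is close to $\psi$ times a slowly varying gain. Put $K_0=\lfloor K/L^8\rfloor$.

\begin{prop}\label{div}
Let $n\ge2$. W.o.p.\ there is a linear map $\eta\mapsto g$ from $\cP_K$ to $\cP_{K_0}$ such that
\[ \|\eta-\psi g\|\lessapprox\|\eta\|_*+e^{-L^2/2}\|\eta\| . \]
\end{prop}

A gain can be detected only because it pushes part of the spectrum of $\psi$ out of the band. The third step measures that part. Let $P$ be the orthogonal projection onto $\cP_K$, and let $[g]^2=d^{-1}\sum_k|k|_1|\hat g_k|^2$.

\begin{prop}\label{spill}
Let $n\ge2$. W.o.p., every $g\in\cP_{K_0}$ satisfies
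\[ c[g]^2\le\|(1-P)(\psi g)\|^2\le CL^3[g]^2,\qquad \|\psi g\|\ge c\|g\| . \]
\end{prop}

\subsection{The spectrum}

These propositions lead to the main result.

\begin{thm}[Spectrum in any fixed dimension]\label{main}
Let $n\ge2$ and let $\psi$ be given by \eqref{model}. W.o.p.,
\[ (j/D)^{1/n}\lessapprox\lambda_j\lessapprox(j/D)^{1/n}\qquad\text{for all }1\le j\le D-1 . \]
In particular, the condition number $(\lambda_{D-1}/\lambda_1)^{1/2}$ equals $K^{1/2+o(1)}$.
\end{thm}

The restriction $n\ge2$ is necessary. For $n=1$ and $\psi_0=0$, asymptotically only a fraction $1/\sqrt3$ of the zeros are real \cite{Du}, and even uniqueness fails.

\section{Surface recovery from samples}

\subsection{Sampling theorem}

Fix $\varepsilon>0$. Given $\psi$, let $x_1,\dots,x_N$ be independent and uniformly distributed on $\cS$, with $N\ge D^{1+\varepsilon}$. Probabilities now refer to both $\psi$ and the samples.

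\begin{thm}[Stable sampling]\label{samp}
W.o.p., every $\eta\in\cP_K$ satisfies
\[ \tfrac12\|\eta\|_\cS^2\le\frac1N\sum_{i=1}^N|\eta(x_i)|^2\le\tfrac32\|\eta\|_\cS^2 . \]
\end{thm}

Thus Theorem \ref{main} also describes the squared singular values of the feature matrix $N^{-1/2}[\Phi(x_1)\cdots\Phi(x_N)]$.

\subsection{Recovery from noisy samples}

Suppose that we observe points $y_i$ with $|y_i-x_i|\le\sigma\le1$. Let $\tilde\psi$ minimize $\sum_i|\eta(y_i)|^2$ over $\eta\in\cP_K$ with $\|\eta\|=1$. This is the null-space method of \cite{ZJ}, with the last singular vector in place of a null vector.

\begin{thm}[Noisy crossings]\label{noise}
W.o.p., $\psi$ and the $x_i$ have the following properties.
\begin{enumerate}
\item For every choice of the $y_i$, we have $\sin\angle(\tilde\psi,\psi)\lessapprox\sqrt K\,\sigma$.
\item If, given $\psi$ and the $x_i$, the errors $y_i-x_i$ are independent with mean zero, then the expectation over the errors satisfies
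\[ \EE\sin\angle(\tilde\psi,\psi)\lessapprox\sigma\sqrt{D/N}+K\sigma^2 . \]
\end{enumerate}
\end{thm}

By the first part, it is enough to record each coordinate of a crossing to $(\frac12+\varepsilon)\log_2K$ binary digits beyond the pixel index. In the second part, $\sigma\sqrt{D/N}$ is the usual least squares error for $N$ well-spread amplitude measurements with noise level $\sigma$. To first order, crossings therefore lose only a factor $K^{o(1)}$ against amplitude samples.

\subsection{Recovery from signs}

\begin{thm}[One-bit samples]\label{signs}
W.o.p.\ the following holds for every integer $q\ge1$. If $\eta\in\cP_K$ is real and nonzero, and $\eta\psi\ge0$ on the grid $q^{-1}\ZZ^n$, then $\sin\angle(\eta,\psi)\lessapprox\sqrt K/q$.
\end{thm}

Such an $\eta$ can be found from the signs of $\psi$ by linear programming.

\section{Recovery of functions on surfaces}

The kernel network of \cite{ZJ} uses the matrix $\mathcal K=(\Phi(x_i)^*\Phi(x_j))_{i,j}$ of its anchor points. Taking the samples as anchors, we obtain the following.

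\begin{cor}\label{fun}
W.o.p., the ratio of the extreme nonzero eigenvalues of $\mathcal K$ is $K^{1+o(1)}$. Moreover, let $f\in\cP_K$ be observed at the $x_i$ with root mean square error $\delta$. Then every least squares fit $\tilde f\in\cP_K$ satisfies
\[ \|\tilde f-f\|_\cS\le\sqrt2\,\delta,\qquad \dist(\tilde f-f,\CC\psi)\lessapprox\sqrt K\,\delta . \]
\end{cor}

\section{Conclusion}

For a randomly perturbed band-limited image, reconstruction from zero crossings is polynomially stable, with condition number $K^{1/2+o(1)}$. The small singular values come from slowly varying changes of contrast. The results are asymptotic: our $o(1)$ tends to zero very slowly, and we have not tried to optimize it. They assume that the bandwidth is known. Overestimated bandwidths and unions of irreducible surfaces are not treated here.

\section{Appendix}

Throughout, $K$ is large. We use three published results.

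\smallskip\noindent
\emph{Gaussian H\"older inequality} \cite[Theorem 1]{CDP}. Let $(X_1,\dots,X_m)$ be a centered Gaussian vector with block covariance $T\le p\,\mathrm{diag}(T_{11},\dots,T_{mm})$. Then $\EE\prod f_i(X_i)\le\prod(\EE f_i(X_i)^p)^{1/p}$ for all measurable $f_i\ge0$.

\smallskip\noindent
\emph{Logvinenko--Sereda inequality} \cite[Theorem 3]{Ko}. Suppose that $\Omega\subset\mathbb R^n$ fills at least half of every axis-parallel cube of side $a$, and that the Fourier transform of $f\in L^2$ is supported in such a cube of side $b$. Then $\|f\|_{L^2}\le e^{C(1+ab)}\|f\|_{L^2(\Omega)}$. The same holds on $\mathbb T^n$ for $b\ge1$: multiply $f$ by $\prod_i\frac{\sin(\pi x_i/d)}{\pi x_i/d}$, whose squared translates by $d\ZZ^n$ sum to one.

\smallskip\noindent
\emph{Matrix Chernoff inequality} \cite{Tr}. Let $S$ be a sum of independent positive semidefinite matrices of size at most $D$ and norm at most $R$, and let $0<\delta<1$. Each extreme eigenvalue $\mu$ of $\EE S$ bounds the corresponding extreme eigenvalue of $S$, from below by $(1-\delta)\mu$ for the smallest and from above by $(1+\delta)\mu$ for the largest, except with probability $De^{-\delta^2\mu/3R}$.

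\subsection{Gaussian estimates}

Until the end of Section \ref{pfcont} we take $n=2$, with coordinates $(z,w)$. Lemma \ref{ball} also allows one variable.

\begin{lem}\label{dec}
Let $T_1,\dots,T_J$ be a bounded number of real Fourier multipliers acting in $x'$, where $x'$ is either the second variable or both variables. Suppose that their symbols are bounded by $C$, and that their Gram matrix, averaged over the band, is at least $cI$. Let the event $A_j$ depend only on the restrictions of $T_1\xi,\dots,T_J\xi$ to $x'=u+j$, where the integer vectors $j$ are distinct modulo $d$. Then $\mathbb P(\bigcap A_j)\le\prod\mathbb P(A_j)^{c'}$, with a constant $c'>0$.
\end{lem}

\begin{proof}
Encode each restriction by its values at integer points of the remaining variable, if there is one. The joint covariance is at most $C'I$, and its diagonal blocks are at least $cI$. Apply the Gaussian H\"older inequality.
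\end{proof}

\begin{lem}\label{ball}
Let $\psi$ have $n'\in\{1,2\}$ variables.
\begin{enumerate}
\item Fix $n'+1$ distinct multi-indices $\alpha$ of order at most $2$. Let $\Sigma(t)$ be the set of $p$ in the polydisc of radius $2M$ with $|\partial^\alpha\psi(p)|\le te^{V(p)}$ for all these $\alpha$. Let $k\le L$ and $t\le r\le1/M$. Call $k$ points \emph{separated} if they are real and $r$-separated, or if with their conjugates they form $2k$ points that are $r$-separated. The probability that $\|\psi\|_\infty\le L$ and $\Sigma(t)$ contains $k$ separated points is at most $(tr^{-Ck})^k$.
\item Let $t_j=\exp(-(L/j+j)\log^2L)$. W.o.p., $\max_{i<j}|\partial_z^i\psi(p)|\ge t_je^{V(p)}$ for all $10\le j\le L$ and all $p$ in the polydisc of radius $3M$.
\end{enumerate}
\end{lem}

\begin{proof}
The field $\xi$ is a standard Gaussian vector in the real functions of $\cP_K$, for the norm $(\int|f|^2)^{1/2}$. Hence a linear image of $\xi$ has covariance at least $R^{-2}I$ if the linear map has a right inverse of norm $R$. We first construct such inverses.

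Choose $\omega,\theta\in(2\pi/d)\ZZ$ with $\omega\asymp M^{-2}$ and $\pi-\theta\asymp1/M$. The function $\zeta(z)=\omega^{-1}\sin\omega z$ has derivative $1+o(1)$ on $|z|\le5M$, and is $O(M^2)$ on the real line. Let $b(z)$ be $e^{\pm\ii\theta z}$ times the average of the $d$-periodic exponentials with frequencies in $[-\omega,\omega]$. In two variables take the product of two such functions. Given $p$ in the polydisc of radius $4M$, choose the signs so that $|b|\asymp e^{V(p)}$ within distance $2$ of $p$. We have $\int|b|^2\le M^C$. The product of $b$ with any polynomial of degree $O(L)$ in $\zeta(z),\zeta(w)$ lies in $\cP_K$.

To prescribe a jet at $p$, divide it by $b$ and take the Taylor polynomial in the coordinates $\zeta$. By Cauchy's estimates, any values of $(\partial_z^if(p))_{i<j}$ bounded by $e^{V(p)}$ are attained with $\int|f|^2\le M^{Cj}$. Next suppose that at most $2k$ other points $(z',w')$ of the polydisc are given, at distance at least $r/2$ from $p$. For each of them, first multiply $b$ by the cube of $\zeta(z)-\zeta(z')$ or of $\zeta(w)-\zeta(w')$, whichever is larger at $p$. Then any $2$-jet at $p$ bounded by $e^{V(p)}$ is attained by an $f$ with zero $2$-jets at the other points and $\int|f|^2\le r^{-Ck}$.

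(1) Replace $f$ by $f(p)+\overline{f(\bar p)}$, or by half of this for real points. This gives real interpolants. So at $k$ fixed separated points, the numbers $e^{-V}\partial^\alpha\xi$ have real covariance at least $r^{-Ck}I$. There are $(n'+1)k$ real coordinates in the real case, and twice as many otherwise. Moving the points to a net of mesh $t/L$ replaces $t$ by $Ct$ and $r$ by $r/2$, by \eqref{bern}. In the real case, the union bound gives
\[ (CML/t)^{n'k}\,(Ctr^{-Ck})^{(n'+1)k}\le(tr^{-C'k})^k . \]
In the other case it gives the square of such a bound.

(2) Let $v=e^{-V(p)}(\partial_z^i\xi(p))_{i<j}$. Then $\EE vv^*\ge\lambda I$ with $\lambda=M^{-Cj}$. The real form $q(a)=\operatorname{Var}\re\langle a,v\rangle$ satisfies $q(a)+q(\ii a)\ge\lambda|a|^2$. A real subspace of $\CC^j$ of dimension greater than $j$ contains a complex line, so $q$ has at least $j$ eigenvalues that are at least $\lambda/2$. On the event \eqref{sup}, a net of mesh $t_j/(\pi^jL)$ now bounds the failure probability by $t_j^{\,j-4}M^{Cj^2}\le\exp(-cL\log^2L)$.
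\end{proof}

From now on let $t=e^{-L^{0.99}}$ and $r=e^{-L^{0.9}}$. Let $\Sigma$ be the union of the sets $\Sigma(t)$ for the triples $(\psi,\psi_z,\psi_w)$, $(\psi,\psi_z,\psi_{zz})$ and $(\psi,\psi_w,\psi_{ww})$. For a large constant $C_0$, put
\[ \nn(\rho)=C_0\log^2L\,\sqrt{\frac{L}{1+\log_+(1/\rho)}} . \]

\begin{lem}\label{geom}
W.o.p.\ the following hold.
\begin{enumerate}
\item $\Sigma$ is covered by $CL^{0.05}$ balls of radius $2r$.
\item If $|z_0|,|w|\le3M$ and $e^{-L}\le\rho\le\sqrt L$, then $\psi(\cdot,w)$ has at most $\nn(\rho)$ zeros in $|z-z_0|\le\rho$. The same holds with the variables exchanged.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Apply Lemma \ref{ball}(1) with separation $r_1=e^{-L^{0.96}}$ and $k=\lceil L^{0.02}\rceil$. A maximal separated family shows that the points of $\Sigma(t)$ with $|p-\bar p|\ge r_1$ are covered by $2k$ balls of radius $r_1$. Every other point of $\Sigma(t)$ is within $r_1$ of a real point of $\Sigma(CLr_1)$. Apply the lemma to those real points, with separation $r$ and $k=\lceil L^{0.05}\rceil$. Both applications fail with probability at most $\exp(-cL^{1.01})$.

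(2) Let $h(z)=e^{-V(z_0,w)}\psi(z_0+z,w)$ and $s=\log_+(1/\rho)$. Lemma \ref{ball}(2) and Cauchy's estimates give $\max_{|z|\le\rho}|h|\ge t_je^{-js}/j!$. If $h$ has $\kappa$ zeros in this disc, divide out their Blaschke factors in the disc of radius $\rho'=2e\max(1,\rho)$. This bounds the same maximum above by $e^{-(1+s)\kappa}Le^{\pi\rho'}$. Hence
\[ \kappa\le j+\frac{C(L/j+j)\log^2L+C\rho'}{1+s}. \]
Take $j=10+\lfloor\sqrt{L/(1+s)}\rfloor$.
\end{proof}

Put $H=L^{1/3000}$ and $Y=H^5$. Let $\nu$ be area measure on the strip $|\im w|\le H^{-2}$, divided by the width of the strip. Let $\ell$ be a large integer constant. A point $w=x+\ii y$ of the strip with $|x|\le M$ is \emph{good} if it satisfies the following conditions.
\begin{itemize}
\item[(G1)] Every interval $[jY,(j+1)Y)$, $j\in\ZZ$, that meets $[-M,M]$ contains integers $a_+,a_-$ such that, at $(a_\pm,x)$,
\[ |\psi|\le H^{-2},\qquad \psi_z\in[1,2],\qquad \pm\psi_w\in[1,2]. \]
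\item[(G2)] $|\partial^\alpha\psi(a,x)|\le H$ for all integers $|a|\le2M$ and all $|\alpha|\le2000$.
\item[(G3)] There is no $z_0$ with $|z_0|\le M$ and $|\im z_0|\ge Y$ such that each of $\psi(\cdot,w+j)$, $0\le j<\ell$, has a zero within $|\im z_0|/H$ of $z_0$.
\end{itemize}
Let $E_2$ be the set of points of the strip with $|x|\le M$ that are not good. Define $E_1$ by exchanging the variables.

\begin{lem}\label{good}
W.o.p., $\nu(E_i)\le L/\sqrt{\log L}$ for $i=1,2$.
\end{lem}

\begin{proof}
Fix one of the three conditions, and $k$ points of a progression $w_0+\ell\ZZ$. We claim that all of them violate the condition with probability at most $M^{-2k}$.

For (G1) and (G2), use Lemma \ref{dec} in both variables, with partial derivatives as the multipliers. The derivatives of $\psi_0$ are bounded, so a given integer qualifies as $a_\pm$ with probability at least $cH^{-2}$. Choose an offending interval and sign, or an offending integer, for each of the $k$ points. This gives the bounds $(CMe^{-cY/H^2})^k$ and $(CMe^{-cH^2})^k$.

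For (G3), move $z_0$ to a nearest Gaussian integer, and assume by symmetry that $y_0=\im z_0>0$. On $|z-z_0|\le y_0/2$, the function $h(z)=e^{\ii\pi z}\psi(z,w)$ has mean $O(e^{-cy_0})$. Its variance there is comparable to
\[ \frac1d\sum_{|l|\le K}e^{-2(\pi+2\pi l/d)\im z}\asymp\frac1{y_0}. \]
Hence $\EE\sup_{|z-z_0|\le y_0/4}|h'|\le Cy_0^{-3/2}$. If $h$ has a zero within $3y_0/H$ of $z_0$, then either $|h(z_0)|\le(Hy_0)^{-1/2}$, or this supremum is at least $H^{1/2}y_0^{-3/2}/3$. Each alternative has probability at most $CH^{-1/2}$. The slice of $\xi$ at $x+\ii y$ is determined by the slices at $x$ of the multipliers with symbols $\cosh\theta y$ and $\ii y^{-1}\sinh\theta y$, where $\theta$ is the frequency. They satisfy Lemma \ref{dec} uniformly in $y$. We obtain the bound $(CM^2(CH^{-1/2})^{c'\ell})^k$, and the claim follows for large $\ell$.

Let $\kappa(w_0)$ count the violating points of the progression. Expanding over subsets gives $\EE(1+M)^{\kappa(w_0)}\le(1+1/M)^{3M}\le e^3$. The $\nu$-measure of the violating set is $\ell$ times the average of $\kappa(w_0)$ over $w_0$. By Jensen's and Markov's inequalities, it exceeds $L/(3\sqrt{\log L})$ with probability at most $\exp(3-cL\sqrt{\log L})$.
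\end{proof}

We record a consequence of (G1) and (G2). By Taylor's formula, \eqref{bern} and \eqref{sup}, the second derivatives of $\psi$ are $O(H)$ within distance $10H^{-2}$ of $(a_\pm,x)$. By Rouch\'e's theorem, for $|w'-x|\le H^{-2}$ the function $\psi(\cdot,w')$ has exactly one zero $z_\pm(w')$ within $5H^{-2}$ of $a_\pm$. Uniqueness makes $z_\pm(x)$ real. The gradient of $\psi$ varies by $O(1/H)$ in this neighborhood, so
\begin{equation}\label{branches}
(z_\pm(x),x)\in\cS^*,\qquad |z_+'(w')-z_-'(w')|\ge\tfrac23 .
\end{equation}

\subsection{A Poincar\'e inequality on the complex curve}

Assume \eqref{sup} and the conclusions of Lemmas \ref{geom} and \ref{good}. The rest of the proof of Proposition \ref{cont} is deterministic.

Let $X=\{\psi=0\}\subset\CC^2$. It is a Riemann surface, and neither coordinate is constant on a component. We write $\cE(\chi)=\int_X|\nabla\chi|^2$ for the Dirichlet integral, which is conformally invariant. We write $dA_z$ and $dA_w$ for the pullbacks of area by the coordinates. Let $\nu_i$ be the restriction of $\nu$ to the complement of $E_i$, and define measures on $X$ by
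\[ \mu_1=z^*\nu_1,\qquad \mu_2=w^*\nu_2,\qquad \mu=\mu_1+\mu_2 . \]

\begin{lem}\label{poin}
Let $\chi:X\to[0,1]$ be Lipschitz, compactly supported in $W$, and zero on $\cS^*$. Then
\[ \int\chi^2\,d\mu\le\frac{CL}H\,\cE(\chi)+L^{1/4}. \]
\end{lem}

\begin{proof}
We use one observation twice. Let $F$ be a nowhere locally constant holomorphic function on a Riemann surface, proper on the support of a Lipschitz function $\phi$. Then $\Psi(a)=(\sum_{F(p)=a}\phi(p)^2)^{1/2}$, with multiplicities, is continuous and locally in $W^{1,2}$. By Cauchy--Schwarz,
\begin{equation}\label{push}
\int_U|\nabla\Psi|^2\le\int_{F^{-1}(U)}|\nabla\phi|^2\qquad\text{for all Borel sets }U.
\end{equation}
In Steps 1--3 we assume that $\chi$ also vanishes on $\Sigma$, and abbreviate $\cE=\cE(\chi)$.

\smallskip
\emph{Step 1: pairs of zeros in one slice.} For $|a|<4Y$, consider the equations
\begin{equation}\label{pair}
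\psi(z,w)=0,\qquad \int_0^1\psi_z(z+sa,w)\,ds=0 .
\end{equation}
For $a\ne0$ they say that both $p=(z,w)$ and $q=(z+a,w)$ lie on $X$. Let $\cY$ be the normalization of this curve, omitting any component on which $a$ is constant. Put $\phi=\chi(p)-\chi(q)$, and let $\cN(a)$ be the function $\Psi$ for $F=a$. We claim that
\begin{equation}\label{pairs}
\int_{|a|<4Y}\cN^2\,dA\le CY^2L^{0.995}\log^3L\ \cE .
\end{equation}

Write $\nn_a=\nn(\max(|a|,t^8))$. Given $p\in W$, its $j$-th nearest partner $q$ has $\nn_a\ge j$, and it has at most $L$ partners. The same holds with $p$ and $q$ exchanged. Summing a harmonic series gives
\begin{equation}\label{weighted}
\int_\cY\frac{|\nabla\phi|^2}{\nn_a}\le C\log L\ \cE .
\end{equation}

Consider a point of $\cY$ with $|a|<t^7$ and $\phi\ne0$, and divide $\psi$ by the constant $e^{V(p)}$. Equation \eqref{pair} gives $|\psi_z|\le CLt^7$ at $p$ and $q$. One of these points lies in $W\setminus\Sigma$, so $|\psi_w(p)|,|\psi_{zz}(p)|\ge t/2$. The Jacobian determinant of \eqref{pair} in $(z,w)$ therefore has modulus at least $t^2/8$. The first and second derivatives of the system are $O(L)$. By the contraction principle, for every $|a'|<t^7$ there is exactly one solution $p(a')$ within $t^3$ of $p$. It is holomorphic in $a'$ and lies within $t^4$ of $p$. Uniqueness gives $p(-a')=p(a')+(a',0)$.

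Thus every component of $\cY\cap\{|a|<t^7\}$ on which $\phi\not\equiv0$ is a disc with coordinate $a$, and $\phi$ is odd on it. Wirtinger's inequality on circles and \eqref{weighted} give
\begin{equation}\label{odd}
\int_{|a|<t^7}\frac{\cN^2}{|a|^2}\,dA\le C\nn(t^7)\log L\ \cE .
\end{equation}
In particular, the right side bounds $\int\cN(\rho_0e^{\ii\theta})^2d\theta$ for some $\rho_0\in(t^8,t^7)$. Integrate outward along rays, and use Cauchy--Schwarz with \eqref{push} and \eqref{weighted}. For $\rho_0\le\rho<4Y$ we find
\[ \int\cN(\rho e^{\ii\theta})^2d\theta\le C\Big(\nn(t^7)+\int_{t^8}^{4Y}\nn(s)\frac{ds}s\Big)\log L\ \cE\le CL^{0.995}\log^3L\ \cE . \]
Together with \eqref{odd}, this proves \eqref{pairs}.

\smallskip
\emph{Step 2: zeros near the real axis.} Let $p=(z,w)\in X\cap W$, with $w$ good and $|\im z|<Y$. Outside a finite set, $w$ is a local coordinate at $p$. Take the branches $z_\pm$ of \eqref{branches} belonging to the interval that contains $\re z$. The slope of one of them differs from $dz/dw$ at $p$ by at least $1/3$. Let $q(p)$ be the point of that branch over $w$.

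At $(p,q(p))\in\cY$ we have $|da/dw|\ge1/3$. Hence the integral of $\phi(p,q(p))^2\,dA_w$ over these $p$ is at most $9\int\cN^2dA$. Each $q$ is chosen by at most $\nn(4Y)$ points $p$. Moreover, $\chi$ vanishes on each branch $z_\pm$ when $w$ is real. Integrating along vertical segments in $w$ gives $\int\chi(q(p))^2dA_w\le C\nn(4Y)\cE$.

Now $\chi(p)^2\le2\phi^2+2\chi(q)^2$ and $\mu_2\le H^2dA_w$. Since $H^2Y^2L^{0.995}=L/H^3$, we obtain
\begin{equation}\label{low}
\int_{|\im z|<Y}\chi^2\,d\mu_2\le\frac LH\,\cE .
\end{equation}

\smallskip
\emph{Step 3: zeros far from the real axis.} Let $p=(z_0,w)\in X\cap W$, with $w$ good and $|\im z_0|\ge Y$. For almost every $\im w$, the zero continues as $p(s)=(z(s),w+s)$ for real $s\ge0$. By (G3), there is a first time $s_0\le\ell$ at which $|z(s_0)-z_0|=|\im z_0|/H$. Thus $\int_0^{s_0}|z'|^2|\im z|^{-2}ds\ge cH^{-2}$. Comparing $\chi(p)$ with the minimum of $\chi$ along this path gives
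\[ \chi(p)^2\le C\int_0^{s_0}\Big(\Big|\frac{d}{ds}\chi(p(s))\Big|^2+H^2\chi(p(s))^2\frac{|z'(s)|^2}{|\im z(s)|^2}\Big)ds . \]
For fixed $s$, the map $p\mapsto p(s)$ is injective and preserves $dA_w$. Also $|z'|^2dA_w=dA_z$. Let $\cZ$ be the function $\Psi$ for $F=z$ and $\phi=\chi$. Then
\[ \int_{|\im z|\ge Y}\chi^2d\mu_2\le CH^2\cE+CH^4\int_{|\im z|\ge Y/2}\frac{\cZ^2}{|\im z|^2}\,dA . \]
By \eqref{push}, $\int|\nabla\cZ|^2\le\cE$. Hardy's inequality on vertical lines bounds the last integral by $C\cE+CY^{-1}\int\cZ^2d\nu$.

Cover the strip by adjacent squares of side $L$ centered on the real axis. On each square, the trace Poincar\'e inequality gives $\int|\cZ-\bar\cZ|^2d\nu\le CL\int|\nabla\cZ|^2$, where $\bar\cZ$ is the mean over the square. By Lemma \ref{good}, at least half of the $\nu$-mass of the square lies outside $E_1$. Therefore $\int\cZ^2d\nu\le CL\cE+C\int\chi^2d\mu_1$. Since $H^4/Y=1/H$, these bounds and \eqref{low} give
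\[ \int\chi^2d\mu_2\le\frac{CL}H\,\cE+\frac CH\int\chi^2d\mu_1 . \]
Add the inequality with the variables exchanged, and absorb the last terms. This gives $\int\chi^2d\mu\le CL\cE/H$.

\smallskip
\emph{Step 4: removing $\Sigma$.} For each ball in Lemma \ref{geom}(1), take the function that is $0$ up to distance $2r$ from its center, is $1$ beyond distance $\sqrt r$, and is affine in the logarithm of the distance in between. Let $\beta$ be the minimum of these functions.

Area on $X$ is $dA_z+dA_w$. So the area of $X$ within distance $\rho\le\sqrt r$ of a center is at most $2\pi\rho^2\nn(\sqrt r)$. Summing over dyadic shells gives
\[ \cE(\beta)\le\frac{CL^{0.05}\,\nn(\sqrt r)}{\log(1/r)}\le CL^{-0.8}\log^2L,\qquad \mu(\beta<1)\le1 . \]
Apply Steps 1--3 to $\beta\chi$, and use $\cE(\beta\chi)\le2\cE(\beta)+2\cE(\chi)$.
\end{proof}

\subsection{Proof of Proposition \ref{cont}}\label{pfcont}

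\emph{Step 1: a weight that avoids the bad set.} We construct a Lipschitz function $v_2$ of $w=x+\ii y$ such that $\Delta v_2\le8\nu_2$ and
\begin{equation}\label{weight}
v_2-\pi|y|\ \begin{cases}\ge0&\text{everywhere},\\ \ge1.3L^2&\text{on }|w|=M,\\ \le o(L)&\text{on }|w|\le M_1.\end{cases}
\end{equation}
The function $\pi|y|+4L^2\log(|x+\ii|y|+\ii M|/M)$ satisfies \eqref{weight}. Its Laplacian is carried by the real axis, with density at most $2\pi+8L^2/M\le7$. Average it over vertical shifts of size at most $H^{-2}$. This changes it by at most $1$, and gives a function $v$ with $\Delta v\le7\nu$.

Let $\nu_{w'}$ be the restriction of $\nu$ to $|x-\re w'|\le L$, normalized to mass one. Put
\[ U(w)=\frac1{2\pi}\int_{E_2}\Big(\log|w-w'|-\int\log|w-w''|\,d\nu_{w'}(w'')\Big)d\nu(w') . \]
The bracket has modulus at most $C+\log_+(L/|x-\re w'|)$. The measure $\nu$ projects to Lebesgue measure on the real axis, so
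\[ |U|\le C\nu(E_2)\big(1+\log(L/\nu(E_2))\big)=o(L). \]
Also $\Delta U\ge(\mathbf 1_{E_2}-\nu(E_2)/2L)\,\nu$. We may therefore take $v_2=v-14U$, plus a constant of size $o(L)$. Construct $v_1$ from $E_1$ in the same way.

\smallskip
\emph{Step 2: iteration over levels.} Assume that $\|f\|_\infty=1$, and let $\delta=\sup_{\cS^*\cap W}|f|+e^{-L^2}$. On $X\cap W$ put
\[ u=\log(|f|/\delta)-v_1(z)-v_2(w). \]
Then $\Delta u\ge-8\mu$ wherever $f\ne0$. We have $u\le0$ on $\cS^*$. By \eqref{bern} and \eqref{weight}, $u<0$ near $\partial W$.

Let $\mathfrak m(\tau)=\mu(u>\tau)$ and $h=L/\sqrt H$. For $\tau\ge0$, the function $\chi=\min(1,(u-\tau)_+/h)$, extended by zero, satisfies the hypotheses of Lemma \ref{poin}. Integration by parts gives $h\,\cE(\chi)=\int\nabla\chi\cdot\nabla u\le8\mathfrak m(\tau)$. Hence
\[ \mathfrak m(\tau+h)\le CH^{-1/2}\,\mathfrak m(\tau)+L^{1/4}. \]
By Lemma \ref{geom}(2), both coordinate projections of $X\cap W$ are at most $M^3$ to one. Thus $\mathfrak m(0)\le CM^4$. Since $M$ is a fixed power of $H$, a bounded number of steps gives $\mathfrak m(\tau_*)\le2L^{1/4}$ with $\tau_*=O(h)=o(L)$.

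\smallskip
\emph{Step 3: the maximum principle.} Let $\sigma_i$ be the image of $\mathbf 1_{u>\tau_*}\mu_i$ under the $i$-th coordinate. It has mass at most $2L^{1/4}$ and density at most $H^2M^3$. So on $|z|\le M$,
\[ 0\le G_i(z):=\frac1{2\pi}\int\log\frac{2M}{|z-z'|}\,d\sigma_i(z')\le CL^{1/4}\log L . \]
The pullback of $\sigma_i$ to $X$ dominates $\mathbf 1_{u>\tau_*}\mu_i$. Hence $u-8G_1(z)-8G_2(w)$ is subharmonic on the relatively compact set $\{u>\tau_*\}$, and is at most $\tau_*$ on its boundary. Since $X$ has no compact component, $u\le\tau_*+CL^{1/4}\log L=o(L)$. The last line of \eqref{weight} completes the proof. \qed

\subsection{Proof of Proposition \ref{div}}

Let $n\ge2$. Put $m=\lceil L^2\rceil$, $s=e^{-\sqrt L}$ and $M_2=M_1/20$. Divide $\mathbb T^n$ into equal cubical cells of side between $M_2/8$ and $M_2/4$. In Steps 1--3 we fix a cell $I$ and put the origin at its center. Write
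\[ \delta_I=\sup_{\cS^*\cap[-M,M]^n}|\eta|+e^{-L^2}\|\eta\|_\infty . \]

\emph{Step 1: most lines are regular.} Consider the axis-parallel lines meeting $[-M_1,M_1]^n$. For each direction fix a second direction, so that each line lies in a specified axis-parallel plane. Let $h$ be the restriction of $\psi$ to the line. Call the line \emph{regular} if the conclusion of Proposition \ref{cont} holds in its plane and
\begin{equation}\label{reg}
\|h\|_\infty\le L,\qquad |h(z)|+|h'(z)|\ge se^{V(z)}\quad\text{for }|z|\le M .
\end{equation}

For a fixed line, \eqref{reg} fails with probability at most $e^{-c\sqrt L}$. To see this, apply Lemma \ref{ball}(1) with $n'=k=1$ and separation $s^{c_1}$, for a small constant $c_1$. Points closer than $s^{c_1}$ to the real axis give real points of $\Sigma(CLs^{c_1})$, to which the lemma applies with separation $1/M$.

These events are independent for integer translates of a line. So the number $\kappa$ of failing translates satisfies $\EE e^{c\sqrt L\kappa/2}\le2$. Averaging over the translation, as in Lemma \ref{good}, shows that w.o.p.\ the lines violating \eqref{reg} have $(n-1)$-dimensional measure at most $L^{0.6}$. The same argument shows that w.o.p.\ $A_0=\{|\psi|<s\}\cap[-M_1,M_1]^n$ has volume at most $L^{0.6}$. By Proposition \ref{cont} and Markov's inequality, w.o.p.\ the lines whose plane fails have measure at most $1$. We assume these conclusions for all cells and directions.

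\smallskip
\emph{Step 2: division on a regular line.} By Jensen's formula, $h$ has at most $CM$ zeros in $|z|\le2M_1$. So some circle $|z|=\rho$, with $M_1/2\le\rho\le M_1$, stays at distance at least $s$ from all of them. On this circle $|h|\ge s^3e^V$. Otherwise \eqref{reg} and Rouch\'e's theorem would give a zero within distance $4s^2$.

At each zero $p$ inside the circle, Proposition \ref{cont} and \eqref{reg} give $|\eta(p)/h'(p)|\lessapprox\delta_I$. The function
\[ \frac{\eta(z)}{h(z)}-\sum_{|p|<\rho}\frac{\eta(p)}{h'(p)(z-p)} \]
is holomorphic in the disc, and is $\lessapprox\|\eta\|_\infty$ on the circle. Let $T$ be its Taylor polynomial of degree $m$. A real $x$ with $|h(x)|\ge s$ is at distance at least $cs/L$ from every zero. Therefore
\begin{equation}\label{line}
|\eta(x)/h(x)-T(x)|\lessapprox\delta_I\qquad\text{for real }|x|\le M_1/10\text{ with }|h(x)|\ge s .
\end{equation}

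\smallskip
\emph{Step 3: from lines to cubes.} In each variable take the $m+1$ Chebyshev nodes of $[-M_2,M_2]$, and shift them by an independent uniform element of $[0,M_2/10]$. For $1\le i\le n$, let $A_i\subset[-M_2,M_2]^{n-i}$ consist of those $(x_{i+1},\dots,x_n)$ for which some choice of nodes in the first $i$ variables gives a point that lies in $A_0$, or whose line in direction $i$ is not regular. By Step 1 and Fubini's theorem, the mean of $|A_i|$ over the shifts is at most $C(m/M_2)^{i-1}L^{0.6}$. Here $|A_n|$ is $0$ or $1$. Since $n\ge2$ and $m/M_2=O(L^{-10})$, we can fix shifts, depending only on $\psi$, with
\[ A_n=\emptyset,\qquad |A_i|\le CL^{0.6}\quad(0\le i<n). \]

Call $x\in[-M_2/2,M_2/2]^n$ \emph{admissible} if $(x_{i+1},\dots,x_n)\notin A_i$ for all $0\le i<n$. The other points occupy a fraction $O(L^{-0.1})$ of any cube of side $L^{0.7}$.

Let $J_i$ denote interpolation in the $i$-th variable. Its Lebesgue constant is $O(\log m)$. Put $g_I=J_1\cdots J_n(\eta/\psi)$, which is linear in $\eta$. We have
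\[ 1-J_1\cdots J_n=\sum_{i=1}^nJ_1\cdots J_{i-1}(1-J_i). \]
At an admissible point, each term involves only regular lines, and only points of those lines where $|\psi|\ge s$. Hence \eqref{line} gives $|\eta-\psi g_I|\lessapprox\delta_I$ at all admissible points.

Since $A_n=\emptyset$, we also have $|g_I|\lessapprox\|\eta\|_\infty$ on the product of the interpolation intervals. Near the middle of such an interval, a polynomial of degree $m$ exceeds its supremum on the interval by at most a factor $e^{Cm|\im z|/M_2}$. Cauchy's estimate with radius $cjM_2/m$ gives, on $[-M_2/2,M_2/2]^n$,
\[ |\partial_i^jg_I|\lessapprox(Cm/M_2)^j\|\eta\|_\infty\qquad(j\le m). \]

\smallskip
\emph{Step 4: gluing.} Convolve the indicator of each cell $m$ times with the normalized indicator of a centered cube of side $M_2/(10m)$. This gives a partition of unity $\theta_I$ with bounded overlap and $|\partial_i^j\theta_I|\le(Cm/M_2)^j$ for $j\le m$. Then $\tilde g=\sum_I\theta_Ig_I$ satisfies $\|\partial_i^m\tilde g\|\lessapprox(CL^{-10})^m\|\eta\|_\infty$. Let $g$ be its orthogonal projection onto $\cP_{K_0}$. Since $K_0/d\asymp L^{-8}$, Parseval's identity gives $\|\tilde g-g\|\le e^{-L^2}\|\eta\|_\infty$.

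Let $\Omega$ be the set of $x$ that are admissible for every $I$ with $\theta_I(x)\ne0$. It fills at least half of every cube of side $L^{0.7}$, and
\[ \int_\Omega|\eta-\psi g|^2\lessapprox\sum_I\delta_I^2\lessapprox D\big(\|\eta\|_*^2+e^{-2L^2}\|\eta\|_\infty^2\big). \]
Since $\eta-\psi g\in\cP_{2K}$, the Logvinenko--Sereda inequality extends this bound to $\mathbb T^n$ at the cost of a factor $e^{CL^{0.7}}=K^{o(1)}$. Finally, $\|\eta\|_\infty\le\sqrt D\|\eta\|$. \qed

\subsection{Proof of Proposition \ref{spill}}

Since $\psi_0g\in\cP_K$, only $\xi$ contributes to $(1-P)(\psi g)$. Write $x=(x_1,x')$ and
\[ \xi=d^{-1/2}\sum_la_l(x')e^{2\pi\ii lx_1/d},\qquad g=\sum_kg_k(x')e^{2\pi\ii kx_1/d}. \]
For each $x'$, the $a_l(x')$ with $l>0$ are independent standard complex Gaussians. Put $\gamma(x')=(\sqrt{k/d}\,g_k(x'))_{1\le k\le K_0}$. The coefficients of $\xi g$ at the frequencies $K+1,\dots,K+K_0$ in $x_1$ form the vector $T(x')\gamma(x')$, where
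\[ T_{jk}=k^{-1/2}a_{K+j-k}\,\mathbf 1_{j\le k},\qquad \EE\,T^*T=I . \]
The columns with $2^b\le k<2^{b+1}$ form a section of a Toeplitz matrix times a diagonal matrix. Their norm is at most $2^{-b/2}\sup_\theta|\sum_{0\le l<2^{b+1}}a_{K-l}e^{\ii l\theta}|$. As in \eqref{sup}, w.o.p.\ this is at most $CL$ for all $b$ and all real $x'$. There are $O(L)$ values of $b$, so $\|T(x')\|^2\le CL^3$.

Partition the integer points $x'$ into runs in the $x_2$ direction, of length between $L^5$ and $2L^5$. The matrices $T(x')$ at these points are independent. Replace $T^*T$ by zero when its norm exceeds $CL^3$; this changes its mean by $o(1)$. The matrix Chernoff inequality shows that w.o.p.\ the average of $T^*T$ over every run is at least $I/2$.

Apply this to the vector $\gamma(x'')$, for $x''$ in the run, and use
\[ |T(x')\gamma(x'')|^2\le2|T(x')\gamma(x')|^2+CL^3|\gamma(x')-\gamma(x'')|^2 . \]
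Now average over all integer $x''$. By Parseval's identity, the increments of $\gamma$ between neighboring integer points have mean square at most $CL^{-16}\|\gamma\|^2$. Hence
\[ \tfrac12\|\gamma\|^2\le\frac2{d^{n-1}}\sum_{x'}|T(x')\gamma(x')|^2+CL^{3+10-16}\|\gamma\|^2 . \]
The entries of $T\gamma$ have frequencies at most $2K$, so their mean square on the integer points is at most $C\|T\gamma\|^2$. We conclude that $c\|\gamma\|^2\le\|T\gamma\|^2\le CL^3\|\gamma\|^2$.

Sum this over the $2n$ faces of the band. The terms $\|\gamma\|^2$ add up to $[g]^2$. Each frequency outside the band is counted between $1$ and $n$ times. This proves the first assertion. For the second, repeat the argument on runs of integer points of $\mathbb T^n$, with the scalars $T=\psi(x)$ and $\gamma=g(x)$. Here $\EE\psi(x)^2\ge1$ and $|\psi|\le L$. \qed

\subsection{Proofs of the theorems}

\begin{lem}\label{area}
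W.o.p., every unit cube carries a fraction at most $L^C/D$ of the area of $\cS$, and
\[ \|f\|_\cS\le L^C\|f\|\quad(f\in\cP_{2K}),\qquad \|\eta\|_*\le L^C\|\eta\|_\cS+e^{-L^2/2}\|\eta\|\quad(\eta\in\cP_K). \]
\end{lem}

\begin{proof}
The area of a piece of $\cS$ is at most the sum of the areas of its $n$ coordinate projections, counted with multiplicity. Almost every axis-parallel line has at most $2K$ zeros, so $|\cS|\le nD$. By Lemma \ref{geom}(2), a fixed unit segment has at most $L$ zeros w.o.p. Markov's inequality then gives $|\cS\cap Q|\le CL$ for all $Q$, w.o.p.

Let $x\in\cS^*$. By \eqref{bern}, \eqref{sup} and the implicit function theorem, the zero set near $x$ is a holomorphic graph over a polydisc of radius $L^{-3}$ in $n-1$ of the coordinates. The graph stays within distance $1$ of $x$, and is real over real points. By Lemma \ref{good} and \eqref{branches}, w.o.p.\ there is a point of $\cS^*$ within $3M$ of every integer point. Hence $|\cS|\ge DL^{-C}$. This proves the first assertion, and \eqref{pp} gives the second.

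On the graph, $|\eta|\le C\|\eta\|_\infty$. Over the concentric real cube of half-side $L^{-3}/(10n)$, the function $\eta$ is therefore within $Ce^{-L^2}\|\eta\|_\infty$ of its Taylor polynomial of degree $\lceil L^2\rceil$. Nikolskii's inequality for this polynomial gives
\[ |\eta(x)|^2\le L^C\Big(\int_{\cS\cap B(x,1)}|\eta|^2+e^{-2L^2}\|\eta\|_\infty^2\Big). \]
Sum over the unit cubes, and use $|\cS|\le nD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\eta\in\cP_K$ take $g$ from Proposition \ref{div}, and put $R=\eta-\psi g$. Since $(1-P)(\psi g)=-(1-P)R$, Proposition \ref{spill} gives $[g]\le C\|R\|$.

Let $\rho$ be the largest integer with $(2\rho-1)^n\le j$. The conditions $\hat g_k=0$ for $|k|_\infty<\rho$ define a subspace of functions $\eta$ of codimension at most $j$. On it $\|g\|^2\le(d/\rho)[g]^2$. So by Proposition \ref{div} and Lemma \ref{area},
\[ \|\eta\|\le\|R\|+L\|g\|\lessapprox\sqrt{d/\rho}\,\big(\|\eta\|_\cS+e^{-L^2/2}\|\eta\|\big). \]
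The last term can be absorbed. The min--max principle gives $\rho/d\lessapprox\lambda_j$, and $\rho/d\asymp(j/D)^{1/n}$.

For the upper bound, first let $\rho\le K_0$. For $g\in\cP_\rho$ put $\eta=P(\psi g)$. By Proposition \ref{spill},
\[ \|\eta-\psi g\|^2\le CL^3(\rho/d)\|g\|^2=o(\|g\|^2), \]
and so $\|\eta\|\ge c\|g\|$. Since $\psi g$ vanishes on $\cS$, Lemma \ref{area} gives $\|\eta\|_\cS^2\le L^C(\rho/d)\|\eta\|^2$. These $\eta$ form a space of dimension $(2\rho+1)^n>j$, so $\lambda_j\le L^C\rho/d$. If $\rho>K_0$, then $\rho/d\ge cL^{-8}$, and the bound $\lambda_j\le L^C$ from Lemma \ref{area} suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{samp}]
It suffices to consider $\eta\perp\psi$. Theorem \ref{main} gives $\|\eta\|\le K\|\eta\|_\cS$, and hence $\|R\|\lessapprox\|\eta\|_\cS$. Since $\eta=R$ on $\cS$, inequality \eqref{pp} gives $\sup_\cS|\eta|^2\lessapprox D\|\eta\|_\cS^2$. In a basis of $\psi^\perp$ orthonormal for $\|\cdot\|_\cS$, the forms $|\eta(x_i)|^2$ are thus independent matrices with mean $I$ and norm $\lessapprox D$. Apply the matrix Chernoff inequality.
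\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
Let $A\eta=N^{-1/2}(\eta(x_i))_i$ and $(A+F)\eta=N^{-1/2}(\eta(y_i))_i$. By Lemma \ref{area} and Chernoff's inequality, w.o.p.\ every unit cube contains at most $L^CN/D$ samples. Then \eqref{pp} gives $\|F\|\le L^C\sigma$. By Theorems \ref{main} and \ref{samp}, $\ker A=\CC\psi$ and
\[ \|A^\dagger\|\lessapprox\sqrt K,\qquad \|A^\dagger\|_{\rm Frob}^2\lessapprox\sum_{j=1}^{D-1}(D/j)^{1/n}\le2D . \]
Put $\varrho=\|A^\dagger\|\|F\|\lessapprox\sqrt K\sigma$. Write $\tilde\psi=\alpha u+v$, with $u=\psi/\|\psi\|$ and $v\perp u$, so that $\sin\angle(\tilde\psi,\psi)=\|v\|$. By minimality, $\tau:=\|(A+F)\tilde\psi\|\le\|F\|$. Hence $\|Av\|\le2\|F\|$ and $\|v\|\le2\varrho$. This proves the first part.

The eigenvector equation for $\tilde\psi$ reads
\[ A^*Av=\tau^2\tilde\psi-A^*F\tilde\psi-F^*(A+F)\tilde\psi . \]
Applying $(A^*A)^\dagger$ gives $\|v\|\le\|A^\dagger Fu\|+4\varrho^2$. The entries of $\sqrt N\,Fu$ are the independent variables $u(y_i)$. By Taylor's formula and \eqref{sup}, they have mean $O(L\sigma^2)$ and variance $O(L^2\sigma^2)$. Therefore
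\[ \EE\|A^\dagger Fu\|\le CL\big(\sigma^2\|A^\dagger\|+\sigma N^{-1/2}\|A^\dagger\|_{\rm Frob}\big), \]
which proves the second part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{signs}]
With $g$ and $R$ as in the proof of Theorem \ref{main},
\[ \|\eta-\hat g_0\psi\|\le\|R\|+L\sqrt d\,[g]\lessapprox\sqrt K\big(\|\eta\|_*+e^{-L^2/2}\|\eta\|\big). \]
Apply this to the component of $\eta$ orthogonal to $\psi$, and absorb the last term. We get $\dist(\eta,\CC\psi)\lessapprox\sqrt K\|\eta\|_*$.

We may assume that $q\ge\sqrt K$. At $x\in\cS^*$ we have $|\nabla\psi|\ge1$, and the second derivatives of $\psi$ are $O(L)$. So $\psi$ takes both strict signs at grid points within $C/q$ of $x$. Hence $\eta$ has a zero within $C/q$ of $x$. By \eqref{pp}, $\|\eta\|_*\le C\|\eta\|/q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fun}]
The nonzero eigenvalues of $\mathcal K$ are those of $NA^*A$. The vector $A(\tilde f-f)$ is an orthogonal projection of the normalized error vector, so its norm is at most $\delta$. Apply Theorems \ref{main} and \ref{samp}.
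\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} M. Ancona and D. Gayet, \emph{Lower bound for the Cheeger constant of random complex curves}, arXiv:2503.01489 (2025).
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math. 280 (2015); arXiv:1306.2410.
\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. 13 (2013).
\bibitem{CO} S. R. Curtis and A. V. Oppenheim, \emph{Reconstruction of multidimensional signals from zero crossings}, J. Opt. Soc. Amer. A 4 (1987).
\bibitem{COL} S. R. Curtis, A. V. Oppenheim and J. S. Lim, \emph{Reconstruction of two-dimensional signals from threshold crossings}, Proc. IEEE ICASSP (1985).
\bibitem{Du} J. E. A. Dunnage, \emph{The number of real zeros of a random trigonometric polynomial}, Proc. London Math. Soc. 16 (1966).
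\bibitem{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen, \emph{Estimation of algebraic sets: extending PCA beyond linearity}, preprint (2025).
\bibitem{HM} R. Hummel and R. Moniot, \emph{Reconstructions from zero crossings in scale space}, IEEE Trans. Acoust. Speech Signal Process. 37 (1989).
\bibitem{Ko} O. Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc. 129 (2001); arXiv:math/0012186.
\bibitem{OBJ} G. Ongie, S. Biswas and M. Jacob, \emph{Convex recovery of continuous domain piecewise constant images from nonuniform Fourier samples}, IEEE Trans. Signal Process. 66 (2018).
\bibitem{PS} A. Polishchuk and D. A. Spielman, \emph{Nearly-linear size holographic proofs}, Proc. ACM STOC (1994).
\bibitem{St} G. Stampacchia, \emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier 15 (1965).
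\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).
\bibitem{ZO} A. Zakhor and A. V. Oppenheim, \emph{Reconstruction of two-dimensional signals from level crossings}, Proc. IEEE 78 (1990).
\bibitem{ZJ} Q. Zou and M. Jacob, \emph{Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks}, arXiv:2005.12860 (2020).
\bibitem{ZPJ} Q. Zou, S. Poddar and M. Jacob, \emph{Sampling of planar curves: theory and fast algorithms}, IEEE Trans. Signal Process. 67 (2019); arXiv:1810.11575.
\end{thebibliography}

\end{document}
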